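# Asymptotically Efficient Bayesian Optimization via the Cost-Aware Knowledge Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization with expensive, noisy evaluations must decide where to evaluate, at what fidelity, and with how many replications. A common heuristic selects the evaluation with the largest knowledge gradient per unit cost. This rule is known to be consistent, but so is uniform sampling. We compare it on a continuous domain with all adaptive policies, including those that know the budget and plan to its end. For the squared exponential kernel, we prove that it is *asymptotically efficient*: no policy has a smaller leading constant in its simple regret. The same holds for every nondegenerate, infinitely differentiable Gaussian prior, along a set of budgets of logarithmic density one. For Matérn kernels of smoothness $\nu>2$, the rule loses a factor of at most $\nu^{1/\nu}<1.445$, regardless of the dimension, the noise, and the costs. With several fidelities, these statements assume a vanishing fraction of space-filling evaluations, and we show that without any such evaluations the loss can be arbitrarily large. Regret is measured by its truncated asymptotic risk.

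## 1 Introduction

Bayesian optimization (BO) is used when evaluations are costly, so a BO method should be judged by what it obtains for its budget. The best policy solves an intractable dynamic program, and practical methods look only one step ahead. How much they lose by doing so is a basic question about the field.

An instructive example is the *Bayesian exploratory subgoal design* algorithm (BESD) of Wang, Poloczek and Jiang (2023). It tunes the subgoals of a reinforcement learning agent whose interactions with the environment are expensive. In each iteration it chooses a subgoal design, a training length, and a number of replications by maximizing the knowledge gradient (KG) divided by the number of interactions. The purpose of this ratio is cost-efficiency, and the evidence for it is experimental. The accompanying theorems show that BESD eventually finds the best point of a fixed grid and bound the error due to the grid. They would hold equally for a rule that ignored costs.

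We prove that the rule is cost-efficient. Near the maximizer, the regret is a quadratic form in the error of the estimated gradient. We show that BESD becomes a greedy algorithm for the experimental design problem of reducing this error, and that no policy can beat the optimal design. The loss from greediness is then controlled by the smoothness of the prior, and it disappears for infinitely smooth priors.

### 1.1 Our Contributions

We define an oracle benchmark $V(B)$ that depends on the budget $B$ and on the realized objective. We prove that it bounds the asymptotic risk of every adaptive policy from below, with constant one (Theorem 1). Our main result is that BESD attains this benchmark for the squared exponential kernel and is within a factor $\nu^{1/\nu}$ of it for Matérn kernels (Theorem 2). We then show that the same dependence on smoothness holds for general, possibly nonstationary, priors after averaging over budgets (Theorem 3). With a single fidelity and replication count, these are statements about the standard, unmodified KG policy.

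## 2 Related Work

### 2.1 The Knowledge Gradient

Frazier et al. (2008, 2009) prove consistency of KG on finite sets. Poloczek et al. (2017) treat KG per unit cost with several information sources, and Wang et al. (2023) add replications. Bect et al. (2019) prove consistency on continuous domains. They point out that consistency does not separate KG from space-filling designs, and they leave rates open.

For finitely many independent alternatives, Ryzhov (2016) and Li and Gao (2022) analyze the sampling ratios of KG, and Yang et al. (2023) show that its error exponent is not optimal. Wang and Powell (2018) obtain a $1-1/e$ guarantee under a submodularity assumption. That guarantee concerns the value gained, so it does not control a regret that tends to zero. We are not aware of a published comparison of the regret of noisy KG with that of the best policy on a continuous domain.

### 2.2 Gradient Estimation and Optimal Design

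The regret exponent $1-1/\nu$ is classical for locating a nondegenerate maximum, using procedures built for that task (Polyak and Tsybakov, 1990; Belitser et al., 2012). Local BO methods explicitly minimize the posterior variance of a gradient (Müller et al., 2021). Wu et al. (2023) and von Rohr et al. (2026) bound this variance by finite differences, as we do in Lemma 1(c). Mutný and Krause (2022) study optimal designs for such functionals.

Our benchmark is a Bayesian version of the design problem of Elfving (1952). In parametric regression, greedy designs converge to optimal ones (Wynn, 1970), and Ford and Silvey (1980) use this idea to locate the maximum of a quadratic. Our model is infinite-dimensional, and its optimal design keeps changing with the budget.

We also borrow three technical ideas: truncated risk (Hájek, 1972), stability of the Doob decomposition (Barlow and Protter, 1990), and the principle that low frequencies do not matter for prediction from dense data (Stein, 1999).

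## 3 Problem Formulation

### 3.1 Evaluations, Costs, and Regret

Let $\Theta\subset\mathbb R^m$ be a compact box with nonempty interior. Let $\mathcal T$ and $\mathcal Q$ be finite sets of fidelities and replication counts. Evaluating $z=(\theta,\tau,q)\in\mathcal Z=\Theta\times\mathcal T\times\mathcal Q$ costs $c(z)$ and returns $f(z):=f(\theta,\tau)$ plus independent $N(0,\sigma^2(z))$ noise. Here $c$ and $\sigma^2$ are arbitrary positive functions of $(\tau,q)$. The objective is $F=f(\cdot,\tau_{\max})$.

A *policy* makes adaptive evaluations of total cost at most $B$ and recommends a point $\hat\theta$. It may be randomized and may depend on $B$. Its regret is
$$r_B=\max_\Theta F-F(\hat\theta).$$

**Example 1 (Subgoal Design).** In Wang et al. (2023), $\theta$ lists the subgoal locations and $f(\theta,\tau)$ is the expected return after $\tau$ training interactions. The cost is $c=q\tau$, and the noise variance is $\sigma^2=\sigma_{\rm env}^2+\sigma_{\rm rep}^2/q$.

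### 3.2 Surrogate Model

We suppose throughout that $f$ is drawn from a known prior of the following kind.

**Assumption 1.** The process $f$ is centered and Gaussian, and:

1. For some $\beta\in(0,1)$, each $f(\cdot,\tau)$ has paths in $C^{2+\beta}(\Theta)$.
2. The covariance of $\nabla F(\theta)$ is nonsingular for every $\theta$.
3. Almost surely, $F$ has a unique maximizer $\theta^*$, and it is nondegenerate. That is, if $I$ is the set of coordinates of $\theta^*$ that are not at a bound, then $H=-\nabla^2_{II}F(\theta^*)$ is positive definite and $\partial_iF(\theta^*)\ne0$ for $i\notin I$.

The main examples are the product kernels
$$k_\theta(\theta-\theta')\,k_\tau(\tau,\tau'),\tag{1}$$
where $k_\tau$ is any covariance with $k_\tau(\tau_{\max},\tau_{\max})>0$, and $k_\theta$ is squared exponential or Matérn with $\nu>2$. Length scales are arbitrary. Wang et al. (2023) use $\nu=5/2$.

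For these kernels, item 3 follows from two standard facts. A continuous Gaussian process on a compact metric space has an a.s. unique maximizer if its increments have positive variance (Kim and Pollard, 1990, Lemma 2.6). A centered Gaussian field on a box is a.s. a Morse function, faces included, if its first and second derivatives are jointly nondegenerate at each point and the latter are Hölder continuous in mean square (Adler and Taylor, 2007, Corollary 11.3.2).

### 3.3 An Oracle Benchmark

A *design* is a finitely supported function $w:\mathcal Z\to[0,\infty)$, with cost $c(w)=\sum_z w(z)c(z)$. Let $\operatorname{Cov}_w$ be the posterior covariance after observing each $f(z)$ with noise variance $\sigma^2(z)/w(z)$. For a fixed point $\theta$ and matrix $W\succeq0$, define the deterministic function
$$\Phi(w,\theta,W)=\operatorname{tr}\bigl(W\operatorname{Cov}_w\nabla F(\theta)\bigr).$$
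Let $W^*$ be $\frac12H^{-1}$, padded with zeros outside $I$, and abbreviate $\Phi(w,\theta)=\Phi(w,\theta,W^*)$. The benchmark is
$$V(B)=\inf_{c(w)\le B}\Phi(w,\theta^*).$$
It describes an oracle whose design is tailored to the budget, the maximizer, and the Hessian there.

Let $\mathcal N$ be the event that $\theta^*$ is not a vertex of $\Theta$. On $\mathcal N$ we have $V(B)>0$. An *instance class* is an event $\mathcal E\subseteq\mathcal N$ of positive probability that is determined by the field $\nabla F$. The lower and upper *risk ratios* of a policy are
$$\rho_-(\mathcal E)=\lim_{M\to\infty}\liminf_{B\to\infty}\mathbb E\Bigl[M\wedge\frac{r_B}{V(B)}\Bigm|\mathcal E\Bigr],\qquad 
\rho_+(\mathcal E)=\lim_{M\to\infty}\limsup_{B\to\infty}\mathbb E\Bigl[M\wedge\frac{r_B}{V(B)}\Bigm|\mathcal E\Bigr].$$
As in classical efficiency theory, the truncation discards events whose probability vanishes as $B\to\infty$. A bound that holds for every $\mathcal E$ cannot be met by favoring some objectives at the expense of others.

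## 4 Cost-Efficiency of the Knowledge Gradient

### 4.1 Acquisition Function

Let $\mathbb E_n$ be the conditional expectation given the evaluations $z_0,\dots,z_{n-1}$ and their outcomes, and let $w_n$ be the design that they form. Write $\mu_n=\mathbb E_nF$ and $v_n(z)=\operatorname{Var}_nf(z)$, and let $\theta_n$ maximize $\mu_n$. BESD selects
$$z_n\in\arg\max_{z\in\mathcal Z}\frac{\mathrm{KG}_n(z)}{c(z)},\qquad \mathrm{KG}_n(z)=\mathbb E_n\bigl[\max_\Theta\mu_{n+1}\bigm|z_n=z\bigr]-\max_\Theta\mu_n,\tag{2}$$
with ties broken measurably. We study (2) on $\Theta$ itself, without a grid. At budget $B$, BESD recommends $\theta_{n(B)}$, where $n(B)=\max\{n:c(w_n)\le B\}$. Its evaluations do not depend on $B$.

We allow deterministic, *prescribed* evaluations to replace (2) on a deterministic set of steps of density zero. A finite initial design, as used by Wang et al. (2023), is one example. Let $\chi\ge1$ be a constant such that
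$$\limsup_{n\to\infty}\,\sup_{z}\bigl(1+v_n(z)/\sigma^2(z)\bigr)\le\chi\quad\text{a.s.}\tag{3}$$
There are three cases of interest, all justified after Lemma 3.

- With a single fidelity, $\chi=1$, and nothing needs to be prescribed.
- With several fidelities, $\chi=1$ if the prescribed evaluations are dense in $\mathcal Z$, however rarely they occur.
- A sufficiently fine finite initial design brings $\chi$ as close to one as desired.

### 4.2 Theoretical Analysis

Proofs are given in Appendix A. The first theorem shows that the benchmark cannot be beaten.

**Theorem 1.** *Every policy satisfies $\rho_-(\mathcal E)\ge1$ for every instance class $\mathcal E$.*

Our main result is the corresponding upper bound.

**Theorem 2.** *Suppose that the kernel has the form (1). For every instance class $\mathcal E$, BESD satisfies*
$$\rho_+(\mathcal E)\le\begin{cases}\chi&\text{if $k_\theta$ is squared exponential},\\ \chi^{1-1/\nu}\,\nu^{1/\nu}&\text{if $k_\theta$ is Matérn with }\nu>2.\end{cases}$$
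*In particular, for the squared exponential kernel and $\chi=1$, BESD has $\rho_-=\rho_+=1$ and is asymptotically optimal among all policies.*

For general priors, we compare the design that BESD actually builds with that of the oracle, through the ratio
$$\Lambda(B)=\Phi(w_{n(B)},\theta^*)/V(B)\ \ge 1.$$

**Theorem 3.** *Under Assumption 1, BESD has the following properties.*

*(a) Almost surely outside $\mathcal N$, $r_B=0$ for all large $B$. Almost surely on $\mathcal N$, we have $\Lambda(B)=O(1)$, $r_B=O(V(B)\log\log B)$, and*
$$r_B=(1+o(1))\,\Lambda(B)\,V(B)\,X_B.$$
*Given the data, $X_B$ is distributed as a convex combination of independent squared standard normals.*

*(b) If $F$ has paths in $C^\nu(\Theta)$ for some real $\nu\ge e$, then almost surely on $\mathcal N$,*
$$\limsup_{B\to\infty}\ \exp\Bigl(\frac1{\log B}\int_1^B\log\Lambda(x)\,\frac{dx}x\Bigr)\le\chi\,\nu^{1/\nu}.$$

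*(c) If $F$ has paths in $C^\infty(\Theta)$ and $\chi=1$, there is a deterministic set of budgets of logarithmic density one along which $\rho_-(\mathcal E)=\rho_+(\mathcal E)=1$ for every $\mathcal E$.*

Finally, some dependence on $\chi$ is unavoidable, because a one-step rule may never try a cheap source whose bias is unknown.

**Proposition 1.** *For every $L$, there is a two-fidelity problem satisfying Assumption 1, with a Matérn-$5/2$ objective, on which BESD without prescribed evaluations has $\rho_-(\mathcal N)\ge L$.*

### 4.3 Takeaways for Subgoal Design

1. **Lookahead has limited asymptotic value.** In Example 1 with $\nu=5/2$, we have $V(B)=B^{-3/5+o(1)}$ for any number of subgoals (Lemma 7). When $\chi=1$, the risk ratio of BESD is at most $(5/2)^{2/5}<1.443$.
2. **The comparison includes both cost levers.** Competing policies may choose training lengths and replication counts in any way.
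3. **Extra replications do not improve the benchmark.** By Lemma 1(a), $V$ depends on $\mathcal Q$ only through $\min_q\sigma^2c$. In Example 1, $\sigma^2c=\tau(q\sigma^2_{\rm env}+\sigma^2_{\rm rep})$ is minimized by the smallest $q$. A setup cost per environment can change this, and the theorems cover that case too.

## 5 Conclusion and Future Work

Maximizing the knowledge gradient per unit cost is asymptotically optimal for the squared exponential kernel, and it is within a factor $\nu^{1/\nu}$ of optimal for Matérn kernels, provided that no fidelity is left unexplored. Several questions are not settled here.

- **Untruncated risk.** We do not bound $\mathbb E\,r_B$ from above. Rare runs that stay for a long time near the wrong local maximum could dominate it.
- **Sharpness.** We do not claim that $\nu^{1/\nu}$ is attained, or that the exceptional budgets in Theorem 3(c) are needed.
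- **Other models.** Rough priors ($\nu\le2$), estimated hyperparameters, and misspecification are outside our analysis.

## A Proofs

### A.1 Preliminaries

Write $|x|_W^2=x^\top Wx$ and $\|g\|=\sup_\Theta|\nabla g|+\sup_\Theta|\nabla^2g|$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. By Fernique's theorem, the Hölder norms of the paths have all moments. In almost sure statements, $O(\cdot)$ and $o(\cdot)$ may depend on the sample path.

Under any policy, the posterior after $n$ evaluations is Gaussian with covariance $\operatorname{Cov}_{w_n}$ (Bect et al., 2019, Section 2.3). The same holds at bounded stopping times such as $n(B)$.

Put $e_n=F-\mu_n$ and $\varepsilon_n^2=\mathbb E_n\|e_n\|^2$. Enlarging a design removes an independent centered summand from the error, so it cannot increase the mean square of this seminorm. Hence $\varepsilon_n$ is nonincreasing, and Minkowski's inequality gives
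$$\bigl|\Phi(w,\theta,W)^{1/2}-\Phi(w,\theta',W)^{1/2}\bigr|\le|W|^{1/2}\varepsilon_n|\theta-\theta'|\qquad\text{for all }w\ge w_n.\tag{4}$$

If $\sigma$-fields $\mathcal G_B$ satisfy $\|F-\mathbb E[F|\mathcal G_B]\|\to0$ in probability, then every instance class satisfies
$$\mathbb P(\mathcal E\mid\mathcal G_B)\to\mathbf 1_{\mathcal E}\quad\text{in }L^2.\tag{5}$$
This follows by approximating $\mathbf 1_{\mathcal E}$ with bounded continuous functions of $\nabla F$.

**Lemma 1.** *(a) For finitely supported $a:\mathcal Z\to\mathbb R^m$, and with $\theta^*,W^*$ treated as fixed, let*
$$\mathrm{err}(a)=\mathbb E\Bigl|(W^*)^{1/2}\nabla F(\theta^*)-\sum_za(z)f(z)\Bigr|^2,\qquad \mathrm{wt}(a)=\sum_z|a(z)|\,\sigma(z)\sqrt{c(z)}.$$
*Then $V(B)=\inf_a\{\mathrm{err}(a)+\mathrm{wt}(a)^2/B\}$. In particular, $V(B)$ is nonincreasing and $BV(B)$ is nondecreasing.*

*(b) Let $G(w,\theta)=\max_z|\operatorname{Cov}_w(\nabla F(\theta),f(z))|^2_{W^*}/(\sigma^2(z)c(z))$. For all designs $w,w'$,*
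$$\Phi(w,\theta)^2\le\Phi(w+w',\theta)\,\bigl(\Phi(w,\theta)+c(w')\,G(w,\theta)\bigr).$$
*Taking $w=0$ shows that $1/V(B)=O(B)$ on $\mathcal N$.*

*(c) If $F$ has paths in $C^\nu$ with $\nu\ge2$, then $V(B)=O(B^{-(1-1/\nu)})$.*

*Proof.* (a) The posterior mean is the best linear predictor, so
$$\Phi(w,\theta^*)=\min_a\Bigl\{\mathrm{err}(a)+\sum_z|a(z)|^2\sigma^2(z)/w(z)\Bigr\}.$$
Minimize over $w$ using the Cauchy–Schwarz inequality.

(b) Work under the posterior for $w$, with $W^*$ fixed. Let $X$ be $(W^*)^{1/2}\nabla F(\theta)$ minus its mean. Let $Y$ be the observations of $w'$, rescaled so that their noise vector $\zeta$ is standard normal. Then $R=\operatorname{Cov}(X,Y)$ has squared Frobenius norm at most $c(w')G(w,\theta)$. Since $X-R\zeta$ is uncorrelated with $Y$,
$$\Phi(w,\theta)=\mathbb E\langle X,X-R\zeta\rangle=\mathbb E\bigl\langle X-\mathbb E[X|Y],\,X-R\zeta\bigr\rangle.$$
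Apply the Cauchy–Schwarz inequality.

(c) Use one-sided finite differences of spacing $h$ that are exact on polynomials of degree less than $\nu$. They give $\mathrm{err}=O(h^{2\nu-2})$ and $\mathrm{wt}=O(1/h)$. Take $h=B^{-1/(2\nu)}$. ∎

**Lemma 2.** *Fix a realization of $F$ as in Assumption 1, and let $g,g'\in C^2(\Theta)$ satisfy $\|g-F\|+\|g'-F\|\to0$. Eventually $g$ has a unique maximizer $\theta(g)$. It lies in the same open face of $\Theta$ as $\theta^*$ and tends to $\theta^*$. With $x=\nabla(g'-g)(\theta(g))$,*
$$(\theta(g')-\theta(g))_I=H^{-1}x_I+o(|x_I|),\qquad \max g'-g'(\theta(g))=(1+o(1))\,|x|^2_{W^*}.$$
*Moreover, $F(\theta^*)-F(\theta)\ge(\frac12-o(1))|(\theta-\theta^*)_I|_H^2$ as $\theta\to\theta^*$ in $\Theta$.*

*Proof.* Up to additive constants $g\to F$ uniformly, so all maximizers of $g$ tend to $\theta^*$. Near $\theta^*$, the derivatives $\partial_ig$ with $i\notin I$ keep their signs, which holds those coordinates at their bounds. Along the face and near $\theta^*$, the Hessians of $g$ and $g'$ are $-H+o(1)$. This gives uniqueness. Since $\nabla_Ig(\theta(g))=\nabla_Ig'(\theta(g'))=0$, Taylor's theorem gives the display.

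For the last claim, expand $F$ at $\theta^*$. Every quadratic term involving a coordinate outside $I$ is dominated by the linear term in that coordinate. ∎

### A.2 Proof of Theorem 1

After the policy finishes, make $\lfloor\sqrt B\rfloor$ further evaluations at $\tau_{\max}$, along a fixed dense sequence in $\Theta$. Let $\mathcal G_B$ contain all the data and the policy's randomization, and let $w$ be the total design. Put $\mu=\mathbb E[F|\mathcal G_B]$ and $e=F-\mu$.

If $\mu'$ is the posterior mean given only the added data, then $\mathbb E\|e\|^2\le4\,\mathbb E\|F-\mu'\|^2$. The right side tends to zero by martingale convergence in $C^2(\Theta)$, because noisy observations along the whole dense sequence determine $F$.

Define $\bar\theta,\bar I,\bar H,\bar W$ from $\mu$ in the way that $\theta^*,I,H,W^*$ are defined from $F$. Let $\bar\varphi=\Phi(w,\bar\theta,\bar W)$, and put
$$\xi=(2\bar\varphi)^{-1/2}\bar H^{-1/2}\nabla_{\bar I}e(\bar\theta),\qquad \zeta=(2\bar\varphi)^{-1/2}\bar H^{1/2}(\hat\theta-\bar\theta)_{\bar I}.$$
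By Lemma 2, these are well defined and $\bar I=I$ on $\mathcal N$, except on an event of vanishing probability. Where they are undefined, take $\zeta=0$ and let $\xi$ be an independent standard normal. Given $\mathcal G_B$, the vector $\zeta$ is fixed and $\xi$ is centered Gaussian with $\mathbb E[|\xi|^2\mid\mathcal G_B]=1$.

On $\mathcal N$, Lemma 2 gives
$$\bar H^{1/2}(\theta^*-\bar\theta)_I=(2\bar\varphi)^{1/2}(\xi+o_P(1)).$$
By (4) and Lemma 1(a), it follows that
$$(1+o_P(1))\,\bar\varphi=\Phi(w,\theta^*)\ge V\bigl(B+O(\sqrt B)\bigr)\ge(1-o(1))V(B).$$
The regret is bounded below outside each neighborhood of $\theta^*$, and $V(B)\to0$. The last claim of Lemma 2 therefore yields
$$M\wedge\frac{r_B}{V(B)}\ge M\wedge|\zeta-\xi|^2-o_P(1)\quad\text{on }\mathcal N.$$

By Anderson's inequality, the conditional mean of $M\wedge|\zeta-\xi|^2$ is at least that of $M\wedge|\xi|^2$. The latter is at least $1-3/(4M)$, since $(x-M)^+\le x^2/(4M)$ and $\mathbb E[|\xi|^4\mid\mathcal G_B]\le3$. Multiply by $\mathbf 1_{\mathcal E}$, take expectations using (5), and let $B\to\infty$ and then $M\to\infty$. ∎

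### A.3 The Designs Built by BESD

From now on the policy is BESD. Define
$$b_{n,z}(\theta)=\frac{\operatorname{Cov}_n(F(\theta),f(z))}{\sqrt{\sigma^2(z)+v_n(z)}},\qquad b_n=b_{n,z_n}.$$
The Gaussian update is $\mu_{n+1}=\mu_n+Z_{n+1}b_n$, with $Z_{n+1}$ conditionally standard normal. It subtracts $b_n(\theta)b_n(\theta')$ from the covariance of $F$. With $\mathbb E_Z$ denoting integration over a standard normal $Z$,
$$\mathrm{KG}_n(z)=\mathbb E_Z\bigl[\max(\mu_n+Zb_{n,z})-(\mu_n+Zb_{n,z})(\theta_n)\bigr].\tag{6}$$
The integrand is nonnegative. The Cauchy–Schwarz inequality gives
$$\|b_{n,z}\|\le\varepsilon_n\min\bigl\{1,\ v_n(z)^{1/2}/\sigma(z)\bigr\}.\tag{7}$$

We first show that BESD learns $F$ globally, at least slowly.

**Lemma 3.** *There is $\gamma>0$ such that, for every $p\ge2$, both $\sup_{k\ge n}\|e_k\|$ and $\varepsilon_n$ have $L^p$ norm $O((\log n)^{-\gamma})$.*

*Proof.* The expected gains telescope, so $\sum_k\mathbb E\,\mathrm{KG}_k(z_k)\le\mathbb E\max F<\infty$. For large $n$, at least half of the first $n$ steps follow (2). At those steps $\max_z\mathrm{KG}_k(z)\le C\,\mathrm{KG}_k(z_k)$. By Markov's inequality, outside an event of probability $O(n^{-1/2})$ there is $k<n$ with $\max_z\mathrm{KG}_k(z)\le n^{-1/2}$.

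Let $R=\sup_k(\max\mu_k-\min\mu_k)$, which has all moments by Doob's inequality. For any $\theta,z$, put $s=|b_{k,z}(\theta)-b_{k,z}(\theta_k)|$. By (6),
$$n^{-1/2}\ge\mathbb E_Z(sZ-R)^+\ge\mathbb P_Z(sZ\ge R+1).$$
Thus $s\le2(R+1)/\sqrt{\log n}$ for large $n$. Take $z$ at $(\theta,\tau_{\max})$ and at $(\theta_k,\tau_{\max})$, and subtract the two covariances. This gives
$$\operatorname{Var}_k(F(\theta)-F(\theta_k))\le C(R+1)/\sqrt{\log n}\qquad\text{for all }\theta.$$
Posterior variances are bounded and decrease with time. Hence $\|e_n(\theta)-e_n(\theta')\|_p=O((\log n)^{-1/4})$, uniformly in $\theta,\theta'$.

Comparing a function with its quadratic Taylor polynomial on cubes of small side $h$ gives
$$\|g\|\le C\Bigl(h^{-2-m}\int_\Theta|g|+h^\beta\|g\|_{C^{2+\beta}}\Bigr).$$
Apply this to $g=e_n-e_n(\theta')$ with $h^{2+m+\beta}=(\log n)^{-1/4}$. It bounds $\|e_n\|$ in $L^p$ as claimed, with $\gamma=\beta/(4(2+m+\beta))$. Since $e_k=e_n-\mathbb E_ke_n$ for $k\ge n$, the inequalities of Doob and Jensen finish the proof. ∎

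In particular, $\|e_n\|\to0$ almost surely. By Borel–Cantelli, also $\varepsilon_{2^j}\le j^{-\gamma/2}$ for all large $j$.

Put $\delta=1/(m+2)$. Call step $k$ *regular* if it follows (2) and $v_k(z_k)\le k^{-\delta}$. If a cell of diameter $h$ has been evaluated $i$ times at some fidelity, then averaging those observations shows that the posterior variance in that cell, at that fidelity, is at most $C(h^2+1/i)$. Take $h$ to be a small multiple of $n^{-\delta/2}$. Then only $O(n^{\delta m/2}n^\delta)=O(\sqrt n)$ steps $k<n$ have $v_k(z_k)>n^{-\delta}$. Hence **all but $o(n)$ of the first $n$ steps are regular.**

The same variance bound proves the last two claims following (3). For the first, a single fidelity gives $\sup_zv_k(z)^{1/2}\le v_k(z_k)^{1/2}+C\varepsilon_k$. The right side tends to zero along regular steps, and the left side is nonincreasing.

The main difficulty is that BESD values information about the gradient at the moving point $\theta_k$, whereas the benchmark concerns $\theta^*$. We compare the two over long blocks of steps, using the following stability estimate.

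**Lemma 4.** *Let $D$ be an adapted process with $D_0=0$ and Doob decomposition $D=M+A$. For $p\ge2$, suppose that $d=\|\sup_n|D_n|\|_p$ and $u=\|\sum_n|\Delta A_n|\|_p$ are finite. Then $\|\sup_n|A_n|\|_p\le C_p(d+\sqrt{du})$.*

*Proof.* It suffices to consider a finite horizon. Write $[\,\cdot\,]$ for the sum of squared increments, and let $x=\|[M]^{1/2}\|_p$. We have
$$[D]_n=D_n^2-2\sum_{k\le n} D_{k-1}\Delta A_k-2\sum_{k\le n} D_{k-1}\Delta M_k.$$
The Burkholder–Davis–Gundy inequality gives $\|[D]\|_{p/2}\le d^2+2du+C_pdx$. Since $|\Delta A_k|\le2\,\mathbb E_{k-1}\sup_n|D_n|$, Doob's inequality gives $\|[A]\|_{p/2}\le C_pdu$.

As $[M]\le2[D]+2[A]$, we obtain $x^2\le C_p(d^2+du+dx)$, and so $x\le C_p(d+\sqrt{du})$. Conclude from $A=D-M$ and the Burkholder–Davis–Gundy inequality. ∎

Write $\varphi_n=\Phi(w_n,\theta^*)$ and $\Gamma_k=|\nabla b_k(\theta_k)|^2_{W^*}$.

**Lemma 5.** *Almost surely on $\mathcal N$, as $N=2^j\to\infty$:*

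*(a) $\sup_{k\ge N}|\theta_k-\theta^*|^2=O(\varphi_N\log j)$.*

*(b) $\Phi(w,\theta_k)=\Phi(w,\theta^*)+o(\varphi_N)$, uniformly over $k\ge N$ and $w\ge w_N$.*

*(c) $\sum_{n\le k<n'}\Gamma_k\le\varphi_n-\varphi_{n'}+o(\varphi_N)$, uniformly over $n'>n\ge N$.*

*Proof.* Let $J$ be the set of coordinates of $\theta_N$ that are not at a bound. The event $J\ne\varnothing$ is known at time $N$, and we set all the processes below to zero outside it. Let $s^2=\operatorname{tr}\operatorname{Cov}_N\nabla_JF(\theta_N)$, so that $0<s\le\varepsilon_N$.

*Step 1: localization.* The martingale $Y_n=\nabla_J\mu_n(\theta_N)/s$, $n\ge N$, starts at zero. It is closed by $Y_\infty=\nabla_JF(\theta_N)/s$, which is conditionally centered Gaussian with $\mathbb E_N|Y_\infty|^2=1$. Thus $\mathbb E\exp(|Y_\infty|^2/4)\le\sqrt2$. By Doob's inequality, $\sup_{n\le\infty}|Y_n|$ has moments bounded uniformly in $j$. By Borel–Cantelli, its square is at most $8\log j$ for all large $j$.

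On $\mathcal N$, Lemma 2 now shows that $J=I$ eventually, and that $\theta^*$ and all $\theta_k$ with $k\ge N$ lie within $O(s\sqrt{\log j})$ of $\theta_N$. Since $\varepsilon_N\sqrt{\log j}\to0$, the right side of (4) is $o(s)$ for any two of these points. As $\Phi(w_N,\theta_N)\asymp s^2$, we get $\varphi_N\asymp s^2$. Claims (a) and (b) follow.

*Step 2: two submartingales.* Let $\varrho=j^{\gamma\beta/32}s$, and let
$$K=\{x:\ \theta_N+x\in\Theta,\ |x|\le\varrho,\ x_i=0\text{ for }i\notin J\}.$$
Define
$$\Psi(g)=\max_{x\in K}\{g(\theta_N+x)-g(\theta_N)\},\qquad\tilde\Psi(g)=\max_{x\in K}\bigl\{\nabla g(\theta_N)^\top x+\tfrac12x^\top\nabla^2\mu_N(\theta_N)x\bigr\}.$$
Both functionals are known at time $N$. They are convex and nonnegative, and they vanish at $\mu_N$. Therefore $\Psi(\mu_n)/\varrho^2$ and $\tilde\Psi(\mu_n)/\varrho^2$ are nonnegative submartingales, each bounded by $|Y_n|+\sup_k\|\mu_k\|$. By Garsia's inequality, the compensator of a nonnegative submartingale has $L^p$ norm at most $p$ times that of its supremum. Both compensators are thus bounded in $L^p$, uniformly in $j$.

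Taylor's theorem gives
$$|\Psi(\mu_n)-\tilde\Psi(\mu_n)|/\varrho^2\le\|\mu_n-\mu_N\|+C\varrho^\beta\|\mu_N\|_{C^{2+\beta}}.$$
By Lemma 3, the supremum of the right side over $n\ge N$ has $L^p$ norm $O(j^{-\gamma\beta/2})$. By Lemma 4, the largest difference between the two compensators has $L^p$ norm $O(j^{-\gamma\beta/4})$. Taking $p$ large, this difference is almost surely at most $j^{-\gamma\beta/8}$ for all large $j$.

Let $\Delta_k=\mathbb E_k\Psi(\mu_{k+1})-\Psi(\mu_k)$, and define $\tilde\Delta_k$ likewise. Since $\varrho^2j^{-\gamma\beta/8}=o(s^2)$, we have, uniformly in $n,n'$,
$$\sum_{n\le k<n'}\Delta_k=\sum_{n\le k<n'}\tilde\Delta_k+o(\varphi_N).\tag{8}$$

*Step 3: the increments.* As a function of $\nabla_Jg(\theta_N)$, the functional $\tilde\Psi$ is the convex conjugate of a quadratic with Hessian $H+o(1)$, restricted to the convex set $K$. It therefore exceeds its linearization by at most $(1+o(1))|\cdot|^2_{W^*}$. This gives $\tilde\Delta_k\le(1+o(1))|\nabla b_k(\theta_N)|^2_{W^*}$. These terms telescope, and by (b),
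$$\sum_{n\le k<n'}|\nabla b_k(\theta_N)|^2_{W^*}=\Phi(w_n,\theta_N)-\Phi(w_{n'},\theta_N)=\varphi_n-\varphi_{n'}+o(\varphi_N).$$

For large $j$ we have $\theta_k\in\theta_N+K$. Thus $\Delta_k$ is given by (6) with $z=z_k$ and the maximum restricted to $\theta_N+K$, and the integrand remains nonnegative. Also $\Gamma_k\le\Phi(w_k,\theta_k)=O(s^2)$.

For $|Z|\le\log j$, (7) gives $\|Zb_k\|\to0$. By Lemma 2, the global maximizer of $\mu_k+Zb_k$ then lies in the face of $\theta_N$, within distance $O(s\log j)=o(\varrho)$ of it. The restriction is therefore inactive, and the integrand is $(1+o(1))Z^2\Gamma_k$. Hence $\Delta_k\ge(1-o(1))\Gamma_k$, uniformly over $k\ge N$. Substituting both bounds into (8) proves (c). ∎

The next lemma is the inequality behind all our upper bounds. Write $\varphi(B)=\varphi_{n(B)}=\Lambda(B)V(B)$.

**Lemma 6.** *Almost surely on $\mathcal N$, we have $\varphi(B)=O(V(B))$, and for all fixed $u>1$ and $t>0$,*
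$$\frac{\varphi(uB)}{V(tB)}\le1+\frac{\chi t}{u-1}\Bigl(\frac{\varphi(B)}{\varphi(uB)}-1\Bigr)+o(1).\tag{9}$$

*Proof.* Restrict (6) to $|Z|\le\varepsilon_k^{-1/2}$. By (7) and Lemma 2, uniformly in $z$,
$$\mathrm{KG}_k(z)\ge(1-o(1))\,|\nabla b_{k,z}(\theta_k)|^2_{W^*}.$$
At a regular step, $\|b_k\|=O(k^{-\delta/2})$. Lemma 2 then applies for $|Z|\le k^{\delta/4}$, and elsewhere the integrand of (6) is $O(|Z|)$. Thus $\mathrm{KG}_k(z_k)\le(1+o(1))\Gamma_k+O(k^{-3})$. Put $G_k=G(w_k,\theta_k)$. By (2) and (3), regular steps satisfy
$$c(z_k)\,G_k\le(\chi+o(1))\,\Gamma_k+O(k^{-3}).$$

Let $N=2^j\le n<n'$ with $n'=O(N)$ and $n'-n\asymp N$. Sum the last inequality over the regular steps in $[n,n')$, which carry all but an $o(1)$ fraction of the cost of that interval. The error terms sum to $O(N^{-2})=o(\varphi_N)$ by Lemma 1(b). Lemma 5(c) therefore yields a step $k\in[n,n')$ with
$$G_k\le\frac{\chi(\varphi_n-\varphi_{n'})+o(\varphi_N)}{c(w_{n'})-c(w_n)}.$$

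Let $B'\asymp N$. Then $V(B')$ and $B'G_k$ are both $O(\varphi_N)$. Apply Lemma 1(b) at $(w_k,\theta_k)$, use Lemma 5(b) to replace $\theta_k$ by $\theta^*$ in $\Phi$, and take the infimum over $c(w')\le B'$. Since $\Phi(w_k+w',\theta^*)\le\Phi(w',\theta^*)$, we obtain
$$\varphi_k^2\le V(B')\Bigl(\varphi_k+\frac{\chi B'(\varphi_n-\varphi_{n'})}{c(w_{n'})-c(w_n)}\Bigr)+o(\varphi_N^2).\tag{10}$$

First take $n=B'=N$ and $n'=2N$. Then $\varphi_{2N}^2\le CV(N)\varphi_N+o(\varphi_N^2)$. Since $V(2N)\ge V(N)/2$, the ratios $x_j=\varphi_{2^j}/V(2^j)$ satisfy $x_{j+1}^2\le4Cx_j+o(x_j^2)$. They are therefore bounded. Monotonicity and Lemma 1(a) give $\varphi(B)=O(V(B))$.

Next take $n=n(B)$, $n'=n(uB)$ and $B'=tB$, with $N$ the largest power of two not exceeding $n$. Now $c(w_{n'})-c(w_n)=(u-1)B+O(1)$, and $\varphi_N$, $\varphi_k$ and $V(tB)$ are all of order $V(B)$. Divide (10) by $\varphi_kV(tB)$ and use $\varphi_k\ge\varphi(uB)$. ∎

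### A.4 Proof of Theorem 3

*(a)* Outside $\mathcal N$, Lemma 2 gives $\theta_n=\theta^*$ eventually.

Let $T=n(B)$. Define $W_T$ from $\mu_T$ as $W^*$ is defined from $F$, and put
$$X_B=|\nabla e_T(\theta_T)|^2_{W_T}\big/\Phi(w_T,\theta_T,W_T).$$
If this is undefined, let $X_B$ be an independent squared standard normal. Conditional Gaussianity gives $X_B$ the stated law.

On $\mathcal N$, Lemma 2 gives $W_T=(1+o(1))W^*$ as quadratic forms, and $r_B=(1+o(1))|\nabla e_T(\theta_T)|^2_{W^*}$. Lemmas 5(b) and 6 give $\Phi(w_T,\theta_T)=(1+o(1))\varphi(B)$. This proves the representation of $r_B$, and Lemma 6 bounds $\Lambda$. Since $\theta_T$ lies in the face of $\theta^*$, Lemma 5(a) gives $r_B=O(|\theta_T-\theta^*|^2)=O(V(B)\log\log B)$.

We record a consequence. Since $\mathbb E_TX_B=1$ and $\mathbb EX_B^2\le3$, (5) gives $\mathbb E[X_B\mid\mathcal E]\to1$. The representation and bounded convergence then show that, for a constant $L$ and along any set of budgets,
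$$(\Lambda(B)-L)^+\to0\text{ in probability on }\mathcal N\quad\Longrightarrow\quad\rho_+(\mathcal E)\le L\text{ for all }\mathcal E.\tag{11}$$

*(b)* Let $\alpha_B=-\log V(B)/\log B$. By Lemma 1,
$$1-1/\nu-o(1)\le\alpha_B\le1+o(1).$$
Fix $u\in(1,2)$ and $t=\nu/\chi$, and put $d_i=\log(\varphi(u^i)/\varphi(u^{i+1}))\ge0$. By (9),
$$\log\frac{\varphi(u^{i+1})}{V(tu^i)}\le\log\Bigl(1+\frac{\nu}{u-1}(e^{d_i}-1)\Bigr)+o(1).$$
The logarithm on the right is concave in $d_i$, because $\nu/(u-1)>1$. The $d_i$ telescope and $\varphi\asymp V$, so their average over $0\le i<\log_uB$ is $(\alpha_B+o(1))\log u$. We also have $u^\alpha-1\le\alpha(u-1)$ for $\alpha\in[0,1]$. By Jensen's inequality, the average of the left side is at most $\log(1+\nu\alpha_B)+o(1)$.

Put $t'=t/u^2$. For $x\in[u^{i+1},u^{i+2}]$, monotonicity gives $\varphi(x)/V(t'x)\le\varphi(u^{i+1})/V(tu^i)$. By a change of variables and Lemma 1(a),
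$$\int_1^B\log\frac{V(t'x)}{V(x)}\,\frac{dx}x=\log t'\cdot\log V(B)+O(1).$$
Combining these facts,
$$\frac1{\log B}\int_1^B\log\Lambda(x)\,\frac{dx}x\le\bigl[\log(1+\nu\alpha_B)-\alpha_B\log\nu\bigr]+\alpha_B\log(\chi u^2)+o(1).$$
For $\alpha_B\ge1-1/\nu$, the derivative of the bracket in $\alpha_B$ is at most $1-\log\nu\le0$. At $1-1/\nu$ the bracket equals $(\log\nu)/\nu$. Let $B\to\infty$ and then $u\downarrow1$.

*(c)* Apply (b) for every integer $\nu\ge3$. Since $\Lambda\ge1$, the logarithmic average of $\log\Lambda$ tends to zero almost surely on $\mathcal N$. By bounded convergence, so does the logarithmic average of the deterministic function $B\mapsto\mathbb E[1\wedge\log\Lambda(B);\mathcal N]$. A bounded nonnegative function with this property tends to zero along a set of logarithmic density one. Apply (11) with $L=1$ along that set, together with Theorem 1. ∎

### A.5 Proof of Theorem 2

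To remove the averaging over budgets, we show that the benchmark varies regularly. Let $\alpha=1$ for the squared exponential kernel and $\alpha=1-1/\nu$ for the Matérn kernel.

**Lemma 7.** *For the kernels (1), on $\mathcal N$ we have $V(tB)/V(B)\to t^{-\alpha}$ for every $t>0$. In particular, $V(B)=B^{-\alpha+o(1)}$.*

*Proof.* Treat $\theta^*$ and $W^*$ as fixed, place $\theta^*$ at the origin, and extend $f$ to a stationary process on $\mathbb R^m$. Let $S$ be the spectral density of $k_\theta$. It is positive and continuous.

Fix $s>0$ and put $S_s(\omega)=s^{-m}S(\omega/s)$. Let $\pi$ be a symmetric Schwartz probability density with characteristic function $\psi$. Thus $|\psi|\le1$, $\psi(0)=1$ and $\nabla\psi(0)=0$. Suppose that, for some $\lambda>0$,
$$s\theta\in\Theta\ \text{ whenever }\theta\in\Theta\text{ and }\psi(\theta)\ne0,\qquad\limsup_{|\omega|\to\infty}\frac{(S_s*\pi)(\omega)}{S(\omega)}\le\lambda.\tag{12}$$
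We will show that
$$\limsup_{B\to\infty}V(B/\lambda)/V(B)\le\lambda/s^2.\tag{13}$$

*Step 1: only high frequencies matter.* Let $\tilde f(\theta,\tau)=\psi(\theta)f(s\theta,\tau)$. Consider linear functionals $\ell$ that are finite combinations of evaluations on $\Theta\times\mathcal T$ and first derivatives at $(0,\tau_{\max})$. We claim that for each $\eta>0$ there is a finite set $\mathcal Z_0\subset\mathcal Z$ such that
$$\operatorname{Var}\ell(\tilde f)\le(\lambda+\eta)\operatorname{Var}\ell(f)\tag{14}$$
whenever $\ell(f)$ is uncorrelated with $f(z)$ for all $z\in\mathcal Z_0$.

Write $k_\tau(\tau,\tau')=\langle\phi(\tau),\phi(\tau')\rangle$. Let the *symbol* $P(\omega)$ of $\ell$ be the result of applying $\ell$ to $(\theta,\tau)\mapsto e^{i\omega\cdot\theta}\phi(\tau)$. Then
$$\operatorname{Var}\ell(f)=\int|P|^2S,\qquad\operatorname{Var}\ell(\tilde f)=\int|P*\pi|^2S_s.$$
If the claim fails, there are functionals $\ell_n$ violating (14) such that $\ell_n(f)$ has unit variance and is uncorrelated with the first $n$ terms of a dense sequence of evaluations. Their symbols $P_n$ lie in the closed span of the symbols of that sequence. Hence $P_n\to0$ weakly in $L^2(S)$.

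Split $P_n=P_n'+P_n''$ into its parts on $|\omega|\le R$ and $|\omega|>R$. For large $R$, Jensen's inequality and (12) give
$$\int|P_n''*\pi|^2S_s\le\int|P_n''|^2\,(S_s*\pi)\le\lambda+\eta/2.$$
Since $S$ is bounded below on the ball, $P_n'*\pi\to0$ pointwise and boundedly, and hence in $L^2(S_s)$. This contradicts the choice of $\ell_n$ and proves the claim.

*Step 2: rescaling an estimator.* Take any $a$ as in Lemma 1(a). Regress each component of its error on $(f(z))_{z\in\mathcal Z_0}$, and add the regression coefficients to $a$. The result $a'$ satisfies
$$\mathrm{err}(a')\le\mathrm{err}(a),\qquad\mathrm{wt}(a')\le\mathrm{wt}(a)+C\,\mathrm{err}(a)^{1/2},$$
where $C$ does not depend on $a$. Moreover, (14) applies to each component of its error.

Now move each coefficient of $a'$ from $(\theta,\tau,q)$ to $(s\theta,\tau,q)$ and multiply it by $\psi(\theta)/s$. This is feasible by (12), and it multiplies $\mathrm{wt}$ by at most $1/s$. Since $\nabla\tilde f(0,\tau_{\max})=s\nabla F(0)$, the new error is $1/s$ times the error functional of $a'$ applied to $\tilde f$. Consequently,
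$$V(B/\lambda)\le\frac{\lambda+\eta}{s^2}\Bigl(\mathrm{err}(a)+\frac{(\mathrm{wt}(a)+C\,\mathrm{err}(a)^{1/2})^2}{B}\Bigr)\le\frac{\lambda+\eta}{s^2}\bigl(1+O(B^{-1/2})\bigr)\Bigl(\mathrm{err}(a)+\frac{\mathrm{wt}(a)^2}B\Bigr).$$
Take the infimum over $a$, let $B\to\infty$, and then let $\eta\downarrow0$. This proves (13).

*Step 3: the two kernels.* For the Matérn kernel, $S(\omega)\propto(1+|D\omega|^2)^{-\nu-m/2}$ for an invertible matrix $D$. Let $s>0$ be arbitrary, and let $\psi$ be the normalized self-convolution of an even smooth bump with small support. The first part of (12) holds because $\Theta$ coincides with a cone near the origin. By dominated convergence, $(S_s*\pi)/S\to s^{2\nu}$. With $\lambda=s^{2\nu}=1/t$, (13) gives $\limsup V(tB)/V(B)\le t^{-\alpha}$.

For the squared exponential kernel, take $s<1$ and let $\pi$ be Gaussian with sufficiently small covariance. The first part of (12) holds by convexity. Since $(S_s*\pi)/S\to0$, the second holds for every $\lambda=1/t>0$. Letting $s\uparrow1$ in (13) gives $\limsup V(tB)/V(B)\le t^{-1}$.

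In both cases the bound holds for all $t>0$. Applying it to $t$ and to $1/t$ gives the limit. ∎

We can now prove the theorem. Fix a sample path in $\mathcal N$ on which Lemma 6 holds, and let $L=\limsup\Lambda(B)\in[1,\infty)$. Fix $u>1$ and choose budgets $B_i\to\infty$ with $\Lambda(uB_i)\to L$. By Lemma 7,
$$\frac{\varphi(uB_i)}{V(tB_i)}\to L\,(t/u)^\alpha,\qquad\limsup_i\frac{\varphi(B_i)}{\varphi(uB_i)}\le u^\alpha.$$
Substitute these into (9) and let $u\downarrow1$. This gives
$$L\le(1+\chi\alpha t)\,t^{-\alpha}\qquad\text{for every }t>0.$$
If $\alpha=1$, letting $t\to\infty$ gives $L\le\chi$. If $\alpha=1-1/\nu$, taking $t=\nu/\chi$ gives $L\le\chi^{1-1/\nu}\nu^{1/\nu}$. The theorem follows from (11). ∎

### A.6 Proof of Proposition 1

Let $F$ be Matérn-$5/2$, and let $f(\theta,\tau_0)=F(\theta)+U$ for an independent centered normal variable $U$. Give both fidelities the same noise variance. Let $\tau_{\max}$ cost $1$ and $\tau_0$ cost $c_0<1$.

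As long as $\tau_0$ has not been evaluated, its update function $b_{n,z}$ is a positive multiple of the update function of $\tau_{\max}$ at the same point. If $\operatorname{Var}U$ is large enough, the multiple is always at most $c_0/2$. The right side of (6) is convex in $b_{n,z}$ and vanishes at zero. The gain per cost at $\tau_0$ is therefore at most half of that at $\tau_{\max}$. The largest gain is positive, because increments of $F$ retain positive posterior variance. Hence BESD never evaluates $\tau_0$.

Let $V_1$ be the benchmark when only $\tau_{\max}$ is available. Take any coefficients $a$ for $V_1$ and move them to $\tau_0$. This adds $U\sum_za(z)$ to the estimator. Cancel this term with a multiple of $f(\theta',\tau_0)-f(\theta',\tau_{\max})$ at a fixed point $\theta'$. Constants belong to the Matérn reproducing kernel Hilbert space on $\Theta$, so $|\sum_za(z)|\le C\,\mathrm{err}(a)^{1/2}$. The new coefficients have the same error, and their weight is at most $\sqrt{c_0}\,\mathrm{wt}(a)+C'\mathrm{err}(a)^{1/2}$. By Lemmas 1(a) and 7,
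$$V(B)\le(1+o(1))\,V_1(B/c_0)=(c_0^{3/5}+o(1))\,V_1(B).$$
Since BESD uses only $\tau_{\max}$, Theorem 1 applies to it with benchmark $V_1$. Thus $\rho_-(\mathcal N)\ge c_0^{-3/5}$, which exceeds $L$ when $c_0$ is small. ∎
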